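\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Instance-Adaptive Rates for the Double Oracle Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double oracle algorithm solves a large zero-sum game by growing a population of best responses for each player. Its speed of convergence has been an open question. We determine it in terms of the interaction dimension $s$, the rank of the payoff function once terms that depend on a single player are removed. For payoffs in $[0,1]$ and $s\ge2$, at most $(C/\eps)^{(s-1)/2}$ iterations have duality gap above $\eps$, where $C$ is universal. The number of strategies plays no role, and $s$ can be measured on the strategies that the run discovers. The bound is tight up to the value of $C$, even for runs in which every restricted equilibrium and every best response is unique. After a random perturbation of size $\sigma$ that preserves the dimension, the expected number of such iterations is at most $(C/\sigma)^{s/2}\log(2/\eps)$.
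\end{abstract}

\section{Introduction}

Suppose a robot must choose a route through a building while an adversary decides where to place sensors. There are far too many routes and placements to write down the payoff matrix, but each side can compute a best response to the other. The double oracle algorithm was designed for this situation \citep{mcmahan2003}. It keeps a small population of strategies for each player, solves the game restricted to these populations, and adds each player's best response to that solution. With reinforcement learning supplying the best responses, it becomes the basic instance of policy-space response oracles, or PSRO \citep{lanctot2017}, a standard method in multi-agent learning.

Little is known about how many iterations the algorithm needs. In a finite game it stops once it runs out of strategies, and this can take exponentially long in the description of the game \citep{zhang2024}. For continuous games, \citet{adam2021} prove convergence by compactness and pose the speed of convergence as an open problem. Yet players with many strategies often interact through few quantities. If sensors can be installed at only $s$ sites, then a route matters to the adversary only through its exposure to each site. We therefore ask:

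\begin{quote}\textit{How quickly does double oracle converge when the strategy sets are arbitrary but the players interact through $s$ dimensions?}\end{quote}

We answer this question up to a universal constant in the accuracy. Say that a game has interaction dimension at most $s$ if its payoff is an inner product of $s$-dimensional features, plus terms that each depend on one player. For $s\ge2$ and $\eps$ below a universal constant, the worst-case number of iterations needed to reach duality gap $\eps$ is
\[
\left(\frac{\Theta(1)}{\eps}\right)^{(s-1)/2}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, the best gap among the first $T$ iterations is $O(T^{-2/(s-1)})$. A direct volumetric version of the compactness argument gives only $O(T^{-1/s})$.

The algorithm is unmodified and never sees the features. The upper bound depends only on the subgame that it discovers. It survives approximate best responses, approximate restricted equilibria and approximate low dimension, so it yields a rate for every continuous game on compact sets (Remark~\ref{rem:approx}). The lower bound involves no ties, so no rule for choosing among equilibria or best responses improves the exponent. Slow instances are nevertheless fragile: after a random perturbation, the dependence on $1/\eps$ becomes logarithmic (Theorem~\ref{thm:smooth}).

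Our starting point is an idea from the multicalibration algorithm of \citet{huang2026}. That algorithm stores a new forecast only when the existing ones are inadequate, so its discoveries form a packing. To count them, the authors write the separation as an inner product between a difference of points and a difference of gradients. They then add each point to its gradient, in coordinates given by Milman's ellipsoid. Double oracle is a discovery procedure of the same kind. The opponent's mixed strategy is the point, the best response is the gradient, and their argument gives the exponent $s/2$.

Three further ideas give our results. First, the mixed strategies at which small discoveries occur are nearly optimal, which makes the discovered strategies approximate normals of a convex set. Dilating this configuration saves one dimension. Second, under a random perturbation, the expected number of discoveries at each accuracy level is bounded independently of the level. Third, in the lower bound, one player makes negligible improvements that steer the other through an entire packing.

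\subsection{Related work}

\paragraph{Convergence of double oracle.}
The closest works are \citet{adam2021} and \citet{zhang2024}. The former gives no rate. The latter proves lower bounds exponential in the size of the game. They hold under any tie-breaking for partially observable stochastic games, and under adversarial tie-breaking for extensive-form games. We find the joint dependence on dimension and accuracy. At constant accuracy our lower bound is $2^{\Omega(s)}$ without ties, although our games are not succinct extensive-form games.

\paragraph{Modified population methods.}
\citet{mcaleer2021} and \citet{tang2023} analyze variants for extensive-form games, with bounds that depend on the size of the game. \citet{assos2023} give best-response algorithms, related to double oracle, that converge in games of bounded fat-threshold dimension. Our results concern the original algorithm. Games of finite interaction dimension are the separable games studied by \citet{stein2008}.

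\paragraph{Cutting planes and convex approximation.}
When one population is complete from the start, double oracle is the cutting-plane method of \citet{kelley1960}. Nemirovski's classical slow example makes that method cut many caps off a ball by choosing among tied minimizers; see \citet[Section~3.3]{nesterov2004} for a version. Our lower bound borrows the caps and uses the second player to remove the ties. The exponent $(s-1)/2$ also governs the best approximation of convex bodies by polytopes \citep{dudley1974,bronshteyn1975}, for which \citet{naszodi2020} obtain constants of the form $C^s$.

\paragraph{Geometric tools.}
Adding a point to its gradient goes back to \citet{minty1962}. We take its combination with Milman's ellipsoid from \citet{huang2026}, along with the practice of counting discoveries in regions of geometrically growing size. Theorem~\ref{thm:smooth} is a smoothed analysis in the sense of \citet{spielman2004}. Its proof uses cells modeled on Macbeath regions \citep[see][]{arya2023} and the change of variables through the logarithmic Laplace transform used by \citet{klartag2006}.

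\section{Problem and results}

\subsection{Zero-sum games}

A game consists of nonempty sets $\mathcal A,\mathcal B$ and a payoff $u:\mathcal A\times\mathcal B\to[0,1]$. The row player maximizes and the column player minimizes. Mixed strategies have finite support, and we extend functions of pure strategies to them by taking expectations.

In iteration $t$, double oracle (Algorithm~\ref{alg:do}) holds finite populations $A_t\subseteq\mathcal A$ and $B_t\subseteq\mathcal B$ and produces mixed strategies $p_t,q_t$ on them. Write
\[
U_t=\sup_{a\in\mathcal A}u(a,q_t),\qquad v_t=u(p_t,q_t),\qquad L_t=\inf_{b\in\mathcal B}u(p_t,b),\qquad \gap_t=U_t-L_t .
\]
The gaps need not decrease, so we count all iterations with a large gap:
\[
N_T(\eps)=\#\{t\le T:\gap_t>\eps\},\qquad N(\eps)=\sup_T N_T(\eps).
\]
A run that stops at the first gap of at most $\eps$ takes at most $N(\eps)+1$ iterations.

Throughout, $\|\cdot\|$ is the Euclidean norm. For a convex body $B$, we write $|B|$ for its volume and $B^\circ=\{z:\ip{z}{y}\le1\text{ for all }y\in B\}$ for its polar.

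\subsection{Adaptation to interaction dimension}

\begin{definition}[Interaction dimension]
A function $u$ on a product set has interaction dimension at most $s$ if there are maps $x,y$ into $\R^s$ and real functions $\alpha,\beta$ with
\begin{equation}\label{eq:rep}
u(a,b)=\ip{x(a)}{y(b)}+\alpha(a)+\beta(b).
\end{equation}
Its interaction dimension is the least such $s$.
\end{definition}

For an $m\times n$ matrix, this number is at most the rank and at most $\min\{m,n\}-1$. Rock--paper--scissors has interaction dimension $2$. Charging each player an arbitrary cost for their own strategy does not change it.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that the following holds for every run of Algorithm~\ref{alg:do}, every $T$ and every $\eps\in(0,1]$. If the restriction of $u$ to $A_{T+1}\times B_{T+1}$ has interaction dimension at most $s$, where $s\ge2$, then
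\[
N_T(\eps)\le (C/\eps)^{(s-1)/2}.
\]
If the dimension is at most one, then $N_T(\eps)\le C\log^2(2/\eps)$.
\end{theorem}

\begin{remark}[Approximate oracles and approximate structure]\label{rem:approx}
Let $\rho\le\eps/28$. Theorem~\ref{thm:upper} remains true for $\rho$-inexact runs, defined in Section~\ref{sec:alg}, and when $u$ is only within $\rho$ of a function of the form \eqref{eq:rep} on $A_{T+1}\times B_{T+1}$. By the Stone--Weierstrass theorem, every continuous payoff on a product of compact metric spaces has such an approximation for some finite $s$.
\end{remark}

The next theorem shows that both the exponent and the exponential dependence on $s$ are necessary.

\begin{theorem}[Lower bound without ties]\label{thm:lower}
For every $s\ge2$ and $0<\eps\le1/20000$, there are a finite game of interaction dimension at most $s$ and one initial strategy for each player with the following property. For at least $(3200\,\eps)^{-(s-1)/2}$ initial iterations of Algorithm~\ref{alg:do}, the restricted game has a unique equilibrium, both best responses are unique, and $\gap_t>\eps$.
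\end{theorem}

Our last result concerns perturbed games. Let $u$ have interaction dimension exactly $s\ge1$. Fix a representation \eqref{eq:rep} with $x(a_0)=y(b_0)=0$ for some $a_0,b_0$, which is possible because shifts of the features can be absorbed into $\alpha,\beta$. Let $X$ and $Y$ be the closed convex hulls of the differences $x(a)-x(a')$ and $y(b)-y(b')$. Both span $\R^s$ by minimality of $s$, and $|\ip{\cdot}{\cdot}|\le2$ on $X\times Y$. Hence both are symmetric convex bodies. For $\sigma\in(0,1]$, draw $\xi$ uniformly from $\sigma Y$ and, independently, $\zeta$ uniformly from $\sigma X$. Set
\[
u'(a,b)=u(a,b)+\ip{x(a)}{\xi}+\ip{\zeta}{y(b)} .
\]
This changes every payoff by at most $4\sigma$ and preserves the interaction dimension.

\begin{theorem}[Smoothed upper bound]\label{thm:smooth}
There is a universal constant $C$ such that, for every $\eps\in(0,1]$, Algorithm~\ref{alg:do} applied to $u'$ satisfies
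\[
\E\,N(\eps)\le (C/\sigma)^{s/2}\log(2/\eps).
\]
The initial populations and all tie-breaking may depend on $\xi$ and $\zeta$.
\end{theorem}

We make no optimality claim for the dependence on $\sigma$, or for the squared logarithm in dimension one.

\section{The algorithm}\label{sec:alg}

Algorithm~\ref{alg:do} is the procedure of \citet{mcmahan2003}, written without a stopping rule. An exact run presupposes that best responses exist, as they do in finite games and in continuous games on compact sets.

\begin{algorithm}[h]
\caption{Double oracle}\label{alg:do}
\begin{algorithmic}
\Require Nonempty finite sets $A_1\subseteq\mathcal A$ and $B_1\subseteq\mathcal B$.
\For{$t=1,2,\ldots$}
\State Find any equilibrium $(p_t,q_t)$ of the game restricted to $A_t\times B_t$.
\State Choose any $a_t\in\arg\max_{a\in\mathcal A}u(a,q_t)$ and $b_t\in\arg\min_{b\in\mathcal B}u(p_t,b)$.
\State Set $A_{t+1}\gets A_t\cup\{a_t\}$ and $B_{t+1}\gets B_t\cup\{b_t\}$.
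\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Inexact runs.}
In a \emph{$\rho$-inexact run}, $p_t$ and $q_t$ are still supported on $A_t$ and $B_t$, but we require only
\[
\max_{a\in A_t}u(a,q_t)-\min_{b\in B_t}u(p_t,b)\le\rho,\qquad u(a_t,q_t)\ge U_t-\rho,\qquad u(p_t,b_t)\le L_t+\rho .
\]

\paragraph{Accuracy levels.}
For the analysis, call $t$ a \emph{row iteration at level $\gamma$} if
\[
\gamma<U_t-v_t\le2\gamma\qquad\text{and}\qquad v_t-L_t\le U_t-v_t .
\]
Such an iteration has $\gap_t\le4\gamma$. Column iterations are defined by exchanging $U_t-v_t$ and $v_t-L_t$. Every iteration with $\gap_t>\eps$ is a row or column iteration at one of the levels
\begin{equation}\label{eq:levels}
\gamma=\eps/2,\ \eps,\ 2\eps,\ 4\eps,\ \ldots
\end{equation}
Exchanging the players and replacing $u$ by $1-u$ exchanges the two types. It therefore suffices to count row iterations.

\section{Bounding the number of iterations}

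We first turn the iterations at one level into pairs of vectors that satisfy three inequalities. Two of the inequalities give a packing bound with exponent $s/2$. The third lowers the exponent to $(s-1)/2$.

\subsection{Discovered strategies are separated}

A new strategy beats every older one against the current opponent, while each older one was a best response when it was found. Adding these two comparisons cancels the single-player terms.

\begin{lemma}[Geometry of one level]\label{lem:level}
Let $0<\gamma\le1$ and $0\le\rho\le\gamma/14$. Consider a $\rho$-inexact run in which $u$ is within $\rho$ of a function of the form \eqref{eq:rep} on $A_{T+1}\times B_{T+1}$. Let $I$ be the set of row iterations $t\le T$ at level $\gamma$, and put $\omega=\gamma/2$. Then there are vectors $y_i,g_i\in\R^s$, $i\in I$, such that for all $i,j,k\in I$,
\begin{align}
\ip{g_i-g_j}{y_i-y_j}&>\omega\qquad(i\ne j),\label{eq:sep}\\
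|\ip{g_i}{y_j-y_k}|&\le3,\label{eq:bounded}\\
\ip{g_i}{y_j-y_i}&\le10\omega.\label{eq:normal}
\end{align}
\end{lemma}

\begin{proof}
Assume $I$ is nonempty. Let $p=p_{t^*}$, where $t^*$ maximizes $L_t$ over $I$. Set $y_i=y(q_i)$ and $g_i=x(a_i)-x(p)$.

For $j<i$ we have $a_j\in A_i$, so $u(a_j,q_i)\le v_i+\rho$. Therefore
\[
u(a_i,q_i)-u(a_j,q_i)>\gamma-2\rho,\qquad u(a_j,q_j)-u(a_i,q_j)\ge-\rho .
\]
The sum of the left sides is within $4\rho$ of $\ip{g_i-g_j}{y_i-y_j}$. Since $\gamma-7\rho\ge\omega$, this proves \eqref{eq:sep}.

Similarly, $\ip{g_i}{y_j-y_k}$ is within $4\rho$ of
\[
\bigl[u(a_i,q_j)-u(p,q_j)\bigr]-\bigl[u(a_i,q_k)-u(p,q_k)\bigr],
\]
which proves \eqref{eq:bounded}. The first bracket is at most $U_j-L_{t^*}\le\gap_j\le4\gamma$. For $k=i$, the second is at least $-\rho$. Hence $\ip{g_i}{y_j-y_i}\le4\gamma+5\rho\le10\omega$.
\end{proof}

\subsection{Low dimension limits separated families}

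The following lemma is the Hellinger packing argument of \citet{huang2026}, with their entropy gradients replaced by arbitrary vectors.

\begin{lemma}[Global packing]\label{lem:global}
There is a universal constant $C_1$ with the following property. Let $D\ge\omega>0$, and let $(y_i,g_i)_{i\in I}$ be a finite family of pairs in $\R^s$ satisfying \eqref{eq:sep} and $|\ip{g_i}{y_j-y_k}|\le D$ for all $i,j,k$. Then $|I|\le(C_1D/\omega)^{s/2}$.
\end{lemma}

\begin{remark}[Other population methods]
Separation does not require $q_t$ to be an equilibrium strategy. Consider PSRO with any rule for selecting the opponents' distribution, in a general-sum game with any number of players. Suppose one player's payoff lies in $[0,1]$ and has interaction dimension $s$ as a function of that player's strategy and the opponents' profile. Among the exact best responses that this player adds, at most $(2C_1/\eps)^{s/2}$ beat the whole current population by more than $\eps\le1$. This is Lemma~\ref{lem:global} for the pairs $(y(q_t),x(a_t)-x(a_1))$.
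\end{remark}

\subsection{Near-optimality saves one dimension}

Inequality \eqref{eq:normal} says that $g_i$ is an approximate outer normal to $\conv\{y_j:j\in I\}$ at $y_i$. To exploit this, place the origin at the centroid of this set, and suppose for the moment that every $\ip{g_i}{y_i}$ has the same value $R$. Expanding both sides then gives
\begin{equation}\label{eq:dilate}
\ip{\lambda g_i-\mu g_j}{\lambda y_i-\mu y_j}=(\lambda-\mu)^2R+\lambda\mu\ip{g_i-g_j}{y_i-y_j}.
\end{equation}
So about $\sqrt{R/\omega}$ dilated copies of the family are still separated, and Lemma~\ref{lem:global} bounds all of them together. Inequality \eqref{eq:normal} lets us rescale the $g_i$ to reach this case, and it makes $D$ small whenever $R$ is small.

\begin{lemma}[Packing approximate normals]\label{lem:local}
There is a universal constant $C_2$ such that, for $0<\omega\le1$, every finite family in $\R^s$ satisfying \eqref{eq:sep}--\eqref{eq:normal} has $|I|\le(C_2/\omega)^{(s-1)/2}$ if $s\ge2$, and $|I|\le C_2\log(2/\omega)$ if $s=1$.
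\end{lemma}

Appendix~\ref{app:packing} proves both packing lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:approx}]
Only levels $\gamma<1$ in \eqref{eq:levels} contain iterations, and each satisfies $\rho\le\gamma/14$. For $s\ge2$, Lemmas~\ref{lem:level} and~\ref{lem:local}, applied to both players, give
\[
N_T(\eps)\le2\sum_{k\ge0}\left(\frac{4C_2}{2^k\eps}\right)^{(s-1)/2}\le7\left(\frac{4C_2}{\eps}\right)^{(s-1)/2}\le\left(\frac{196C_2}{\eps}\right)^{(s-1)/2}.
\]
For $s=1$, each of the $O(\log(2/\eps))$ levels contributes $O(\log(2/\eps))$ iterations.
\end{proof}

\section{Perturbing the payoffs}

We outline the proof of Theorem~\ref{thm:smooth}. Fix $\xi$. There is a convex function $\Phi$, independent of $\zeta$, such that $y(q_t)$ minimizes $\Phi+\ip{\zeta}{\cdot}$ up to an error of $\gap_t$. Let $Z_\gamma(y)$ be the set of slopes $z$ for which $y$ minimizes $\Phi-\ip{z}{\cdot}$ up to an error of $\gamma$.

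\paragraph{Why each level contributes a bounded amount.}
Separation lets us surround the points $y=y(q_t)$ of one level by disjoint cells. Up to factors $C^s$, the cell at $y$ has volume at least $(\gamma/s)^s/|Z_\gamma(y)|$. The algorithm can visit $y$ at this level only if $-\zeta\in Z_{4\gamma}(y)$, and the probability of that event is governed by the volume of a similar set. The expected count is therefore controlled by $(s/\gamma)^s\int|Z_{6\gamma}(y)|^2\,dy$. The integrand is bounded by the Jacobian of an injective map into the set of all slopes of $\Phi$, so the resulting estimate does not depend on $\gamma$. Appendix~\ref{app:smooth} contains the complete proof.

\section{Matching lower bound}\label{sec:lower}

A slow run must make the row player discover a packing on a curved surface. The difficulty is to force the column player to a new place on that surface in every iteration.

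\paragraph{Two copies of a packing.}
Let $\delta=\sqrt{8\eps}$, and let $W$ be a $\delta$-separated net of the ball of radius $1/20$ about the origin in $\R^{s-1}$. Both players have one strategy for each \emph{label} in $\{-1,1\}\times W$. The row player has one more strategy, $\bot$. Define $M(\bot,\cdot)=0$ and
\begin{equation}\label{eq:M}
M\bigl((i,w),(j,z)\bigr)=ij\bigl(1+10\delta^2-\|z\|^2+2\ip{w}{z}\bigr)-1-\|w\|^2 .
\end{equation}
This has the form \eqref{eq:rep} in $\R^s$, with $x(\bot)=0$, $x(i,w)=i(1,2w)$ and $y(j,z)=j(1+10\delta^2-\|z\|^2,z)$. The entry equals $P(w,z)$ when $i=j$ and $-Q(w,z)$ when $i\ne j$, where
\[
P(w,z)=10\delta^2-\|w-z\|^2,\qquad Q(w,z)=2+2\|w\|^2+10\delta^2-\|w-z\|^2 .
\]
Thus a row punishes nearby columns of its own sign and rewards columns of the opposite sign, the nearest ones most.

\paragraph{Small costs steer the run.}
We order the columns and charge them tiny, rapidly decreasing costs. The column player then puts almost all weight on the newest column. An older row of the same sign, the \emph{anchor}, prevents that weight from reaching one. The row player's best response has the same label as the newest column, and it gains order $\delta^2$. The equilibrium weight on the anchor is small relative to the costs of old columns and large relative to the costs of undiscovered ones. Hence the column player's best response is the undiscovered column of opposite sign that is nearest to the anchor.

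\paragraph{The run visits every label.}
We assign the costs in the order that this nearest-neighbor rule generates. Because both signs use the same net, a suitable anchor always exists. The run then lasts for $2|W|$ iterations, and $|W|\ge(20\delta)^{-(s-1)}$. Appendix~\ref{app:lower} verifies these claims.

\appendix

\section{Packing bounds}\label{app:packing}

\subsection{Global packing}

We use the ellipsoid theorem of \citet{milman1986} in the covering form given by \citet{huang2026}. There is a universal $C_0\ge1$ such that every origin-symmetric convex body $B\subseteq\R^d$ has a centered ellipsoid $E$ for which $C_0^d$ translates of $E$ cover $B$ and $C_0^d$ translates of $E^\circ$ cover $B^\circ$.

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Take $C_1=9C_0^4$ and assume $|I|\ge2$. Translate so that one of the $y_i$ is zero. Let $B=\conv\{y_j-y_k:j,k\in I\}$, and let $d\le s$ be the dimension of its span. Projecting the $g_i$ onto this span changes none of the inner products, so we work in $\R^d$. Then $y_i\in B$ and $g_i\in DB^\circ$.

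Let $H$ be a linear map taking the ellipsoid $E$ of $B$ to the unit ball. Then $H^{-\top}$ takes $E^\circ$ to the unit ball. Define
\[
\Theta_i=\sqrt D\,Hy_i+D^{-1/2}H^{-\top}g_i .
\]
The inequality $\|a+b\|^2\ge4\ip{a}{b}$ gives $\|\Theta_i-\Theta_j\|^2\ge4\ip{g_i-g_j}{y_i-y_j}>4\omega$. So the balls of radius $\sqrt\omega$ about the $\Theta_i$ are disjoint.

Each summand of $\Theta_i$ lies in a fixed union of $C_0^d$ balls of radius $\sqrt D$. Hence all $\Theta_i$ lie in a union of $C_0^{2d}$ balls of radius $2\sqrt D$. Comparing volumes in each of these balls gives
\[
|I|\le C_0^{2d}\bigl(1+2\sqrt{D/\omega}\bigr)^d\le(C_1D/\omega)^{s/2}.\qedhere
\]
\end{proof}

\subsection{Packing approximate normals}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Assume $|I|\ge2$ and let $S=\conv\{y_i:i\in I\}$. Translate so that the centroid of $S$, taken in its affine hull, is the origin. Minkowski's classical bound for centroids gives $-S\subseteq sS$.

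\textbf{Step 1. Divide the family into regions.}
Let $r_i=\ip{g_i}{y_i}$. Since $0\in S$, inequality \eqref{eq:bounded} gives $r_i\le3$. Put $R_h=10\omega(21/20)^h$ and
\[
I_0=\{i:r_i\le R_0\},\qquad I_h=\{i:R_{h-1}<r_i\le R_h\}\quad(h\ge1).
\]
Every nonempty region has $R_h\le10$. For $i\in I_h$, inequality \eqref{eq:normal} gives $\max_{y\in S}\ip{g_i}{y}\le r_i+10\omega\le2R_h$. Combining this with $-S\subseteq sS$ and \eqref{eq:bounded}, we obtain
\begin{equation}\label{eq:width}
|\ip{g_i}{y-y'}|\le D_h:=\min\{3,\,2(s+1)R_h\}\qquad(y,y'\in S).
\end{equation}
Note that $D_h\ge\omega$.

\textbf{Step 2. Count one region by dilation.}
We claim that
\begin{equation}\label{eq:region}
|I_h|\le4\sqrt{\omega/R_h}\,\bigl(10C_1D_h/\omega\bigr)^{s/2}.
\end{equation}
For $h=0$ this follows from Lemma~\ref{lem:global}, because $4\sqrt{\omega/R_0}>1$.

For $h\ge1$ and $i\in I_h$, let $\hat g_i=(R_h/r_i)g_i$. The scaling factor lies in $[1,21/20]$, and $\ip{\hat g_i}{y_i}=R_h$. For distinct $i,j\in I_h$, consider the numbers $\ip{g_i}{y_i-y_j}$ and $\ip{g_j}{y_j-y_i}$. Their sum exceeds $\omega$, so at most one is negative, and each is at least $-10\omega$. Rescaling therefore lowers their sum by at most $\omega/2$:
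\[
\ip{\hat g_i-\hat g_j}{y_i-y_j}>\omega/2 .
\]

Let $\Lambda$ consist of the numbers $1+k\sqrt{\omega/R_h}$, for integers $k\ge0$, that lie in $[1,2]$. It has at least $\sqrt{R_h/\omega}$ elements. By identity \eqref{eq:dilate} for the $\hat g_i$, the pairs $(\lambda y_i,\lambda\hat g_i)$ with $(\lambda,i)\in\Lambda\times I_h$ satisfy \eqref{eq:sep} with $\omega/2$ in place of $\omega$. All points $\lambda y_i$ lie in $2S$. So \eqref{eq:width} shows that Lemma~\ref{lem:global} applies with $D=5D_h$. It gives $|\Lambda|\,|I_h|\le(10C_1D_h/\omega)^{s/2}$, which proves \eqref{eq:region}.

\textbf{Step 3. Sum over the regions.}
For $s\ge2$ we have $D_h^{s/2}\le3^{s/2}(s+1)R_h$, and so
\[
|I|\le4(s+1)(30C_1)^{s/2}\,\omega^{-(s-1)/2}\sum_{h:R_h\le10}\sqrt{R_h}.
\]
The geometric sum is bounded by a universal constant. Since $s\le2(s-1)$, the right side is at most $(C_2/\omega)^{(s-1)/2}$ for a universal $C_2$. For $s=1$, the bound \eqref{eq:region} is at most $4\sqrt{40C_1}$, and there are $O(\log(2/\omega))$ nonempty regions.
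\end{proof}

\section{Proof of the smoothed bound}\label{app:smooth}

We use two volume inequalities in $\R^s$. Every convex body $Z$ satisfies $|Z-Z|\le4^s|Z|$ \citep{rogers1957}. Every origin-symmetric convex body $B$ satisfies $|B|\,|B^\circ|\ge(c_0/s)^s$, where $c_0>0$ is universal \citep{bourgain1987}.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
All gaps and levels now refer to $u'$. Its range has length at most $9$, so only $O(\log(2/\eps))$ of the levels \eqref{eq:levels} can occur. Fix a level $\gamma$, condition on $\xi$, and absorb $\ip{x(a)}{\xi}$ into $\alpha(a)$. Let $n_\gamma$ be the number of row iterations at level $\gamma$. We bound $n_\gamma$ by a measurable function of the perturbation whose expectation over $\zeta$ is at most $(C/\sigma)^{s/2}$. Column iterations are handled in the same way, with $\xi$ and $\zeta$ exchanged.

\textbf{Step 1. Define a convex function that does not depend on $\zeta$.}
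Let $\Phi=F+G$, where
\[
F(y)=\sup_{a}\bigl[\ip{x(a)}{y}+\alpha(a)\bigr],\qquad G(y)=\sup_{w\in2X}\ \inf_b\bigl[\beta(b)+\ip{w}{y(b)-y}\bigr].
\]
The function $\Phi$ is a supremum of affine functions with slopes $x(a)-w$ and bounded intercepts. The closed convex hull $K$ of these slopes satisfies $2X\subseteq K\subseteq3X$. The conjugate $\Phi^*$ is bounded on $K$ and infinite elsewhere. For $z\in K$ and $\nu>0$, put
\[
\ell_y(z)=\Phi(y)+\Phi^*(z)-\ip{z}{y},\qquad Z_\nu(y)=\{z\in K:\ell_y(z)\le\nu\}.
\]
Thus $\ell_y(z)$ is the amount by which $y$ fails to minimize $\Phi-\ip{z}{\cdot}$. As a function of $z$ it is nonnegative, convex, lower semicontinuous and bounded on $K$, and it vanishes on the nonempty set $\partial\Phi(y)$. Hence $Z_\nu(y)$ is a convex body.

Write $y_t=y(q_t)$. Since $G(y_t)\le\beta(q_t)$, we have $\Phi(y_t)+\ip{\zeta}{y_t}\le U_t$. Averaging over $p_t$ in $F$ and taking $w=x(p_t)+\zeta$ in $G$ gives $\Phi(y)+\ip{\zeta}{y}\ge L_t$ for every $y$. So every row iteration at level $\gamma$ satisfies
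\begin{equation}\label{eq:nearopt}
-\zeta\in Z_{4\gamma}(y_t).
\end{equation}

\textbf{Step 2. Assign disjoint cells to the iterations.}
Define
\[
\mathcal C(y)=y+\tfrac{\gamma}{6}\bigl(Z_\gamma(y)-Z_\gamma(y)\bigr)^\circ .
\]
We claim that
\begin{equation}\label{eq:stable}
|\ell_{y'}(z)-\ell_y(z)|\le\tfrac13\bigl(\gamma+\ell_y(z)\bigr)\qquad(y'\in\mathcal C(y),\ z\in K).
\end{equation}
Fix $z_0\in\partial\Phi(y)$. By convexity, $z_0+\frac{\gamma}{\gamma+\ell_y(z)}(z-z_0)$ lies in $Z_\gamma(y)$. Hence
\[
|\ip{z-z_0}{y'-y}|\le\tfrac16\bigl(\gamma+\ell_y(z)\bigr).
\]
The definition of $\ell$ gives $\ell_{y'}(z)=\ell_y(z)-\ip{z-z_0}{y'-y}+\ell_{y'}(z_0)$. Evaluating this at a zero of $\ell_{y'}$ shows that $0\le\ell_{y'}(z_0)\le\gamma/6$. The claim follows.

Now let $j<t$ be row iterations at level $\gamma$. Since $a_j$ is a best response to $q_j$, we have $x(a_j)\in\partial F(y_j)$. Choose $z\in x(a_j)+\partial G(y_j)$, so that $\ell_{y_j}(z)=0$. Convexity of $G$ and $a_j\in A_t$ give
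\[
\ell_{y_t}(z)\ge F(y_t)-F(y_j)-\ip{x(a_j)}{y_t-y_j}=U_t-u'(a_j,q_t)>\gamma .
\]
By \eqref{eq:stable}, $\ell_{y'}(z)\le\gamma/3$ on $\mathcal C(y_j)$ and $\ell_{y'}(z)>\gamma/3$ on $\mathcal C(y_t)$. The two cells are therefore disjoint.

For $y'\in\mathcal C(y_t)$, inequality \eqref{eq:stable} also gives $Z_{4\gamma}(y_t)\subseteq Z_{6\gamma}(y')$. The two volume inequalities give $|\mathcal C(y_t)|\,|Z_\gamma(y_t)|\ge(c_0\gamma/(24s))^s$. Integrating over the disjoint cells and using \eqref{eq:nearopt}, we obtain
\begin{equation}\label{eq:count}
n_\gamma\le\left(\frac{24s}{c_0\gamma}\right)^s\int_{\R^s}|Z_{6\gamma}(y)|\,\mathbf 1\{-\zeta\in Z_{6\gamma}(y)\}\,dy .
\end{equation}
The right side does not depend on the run.

\textbf{Step 3. Bound an integral of squared volumes.}
We show that every convex body $J\subseteq K$ satisfies
\begin{equation}\label{eq:square}
\int_{\R^s}|Z_{6\gamma}(y)\cap J|^2\,dy\le\left(\frac{12\pi e^3\gamma}{s}\right)^s|J| .
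\end{equation}
Let $\tau=6\gamma/s$. Let $\mu_y$ be the distribution on $J$ with density proportional to $e^{-\ell_y(z)/\tau}$, with mean $m(y)$ and covariance $\Sigma_y$. Its density is at most $e^s/|Z_{6\gamma}(y)\cap J|$, so its differential entropy is at least $\log|Z_{6\gamma}(y)\cap J|-s$. The Gaussian maximizes entropy for a given covariance. Hence
\[
|Z_{6\gamma}(y)\cap J|^2\le(2\pi e^3)^s\det\Sigma_y .
\]
The map $m$ is the gradient of $y\mapsto\tau\log\int_Je^{(\ip{z}{y}-\Phi^*(z))/\tau}dz$, whose Hessian $\Sigma_y/\tau$ is positive definite. So $m$ is an injective map into $J$, and a change of variables gives $\int\det\Sigma_y\,dy\le\tau^s|J|$. This proves \eqref{eq:square}.

\textbf{Step 4. Average over the perturbation.}
The indicator in \eqref{eq:count} has expectation $|Z_{6\gamma}(y)\cap\sigma X|/|\sigma X|$. Apply Tonelli's theorem, the Cauchy--Schwarz inequality, and \eqref{eq:square} with $J=K$ and $J=\sigma X$. This yields
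\[
\E\,n_\gamma\le\left(\frac{288\pi e^3}{c_0}\right)^s\sqrt{\frac{|K|}{|\sigma X|}}\le\left(\frac{288\pi e^3}{c_0}\right)^s\left(\frac3\sigma\right)^{s/2}.
\]
Summing over the levels and the two players proves the theorem.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use $M$, $P$ and $Q$ from Section~\ref{sec:lower}, with $\delta=\sqrt{8\eps}\le1/50$. Let $\mathbb B$ be the closed ball of radius $1/20$ about the origin in $\R^{s-1}$. For $w,z\in\mathbb B$,
\begin{equation}\label{eq:PQ}
|P(w,z)|\le0.01,\qquad|Q(w,z)-2|\le0.01 .
\end{equation}

\textbf{Step 1. Choose a generic net.}
Let $W\subseteq\mathbb B$ be a maximal set with pairwise distances greater than $\delta$. The closed $\delta$-balls about its points cover $\mathbb B$, so
\[
|W|\ge(20\delta)^{-(s-1)}=(3200\,\eps)^{-(s-1)/2}>2 .
\]
Move the points slightly within $\mathbb B$, keeping their distances above $\delta$ and keeping every point of $\mathbb B$ at distance less than $1.1\delta$ from $W$. We can do this so that, for all $w,w',z,z'\in W$,
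\[
\|w-z\|\ne\|w-z'\|\ \text{ if }z\ne z',\qquad
\frac{P(w,z)}{Q(w,z')}\ne\frac{P(w',z)}{Q(w',z')}\ \text{ if }w,w',z\text{ are distinct}.
\]
Indeed, each forbidden equality is a nontrivial polynomial equation in the positions of the points, and there are finitely many of them. For the second kind, nontriviality is seen by placing $w$ at $z$ and $w'$ at distance $\sqrt{10}\,\delta$ from $z$, where exactly one side vanishes.

\textbf{Step 2. Order the labels.}
Fix $w_0\in W$ and set $z_{-1}=z_0=c_0=w_0$. Let $n=2|W|-2$. For $t=1,\ldots,n$, define
\begin{gather*}
V_t=\{z_j:-1\le j<t,\ j\equiv t\ (\mathrm{mod}\ 2)\},\\
z_t=\arg\min_{z\in W\setminus V_t}\|z-c_{t-1}\|,\qquad
c_t=\arg\max_{w\in V_t}\frac{P(w,z_t)}{Q(w,z_{t-1})}.
\end{gather*}
Both optimizers exist because $|V_t|=\lceil t/2\rceil<|W|$, and both are unique by Step~1. The labels $k_t=((-1)^t,z_t)$, $-1\le t\le n$, list $\{-1,1\}\times W$ without repetition. For $t\ge0$, the anchor is the row $r_t=((-1)^t,c_t)$.

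For $t\ge1$ and $w\in W$, let
\[
\Delta_t(w)=P(w,z_t)-P(c_t,z_t)\frac{Q(w,z_{t-1})}{Q(c_t,z_{t-1})}.
\]
Then $\Delta_t(c_t)=0$, and $\Delta_t(w)<0$ for every other $w\in V_t$. Whenever $P(c_t,z_t)>0$, the bounds $P(c_t,z_t)\le10\delta^2$ and \eqref{eq:PQ} give
\begin{equation}\label{eq:Delta}
\Bigl|\Delta_t(w)-\bigl(\|c_t-z_t\|^2-\|w-z_t\|^2\bigr)\Bigr|\le\delta^2/4\qquad(w\in W).
\end{equation}

\textbf{Step 3. Every new column is punished by its anchor.}
We show that $\dist(z_t,V_t)\le3\delta$ for $1\le t\le n$. This gives a point $w\in V_t$ with $P(w,z_t)>0$, and hence $P(c_t,z_t)>0$.

First suppose $c_{t-1}\in V_t$. We claim that $\dist(z_t,V_t)\le2.2\delta$. This is clear if $\|z_t-c_{t-1}\|\le2.2\delta$. Otherwise, move a distance $1.1\delta$ from $z_t$ toward $c_{t-1}$, and take $w\in W$ at distance less than $1.1\delta$ from the resulting point. Then $w$ is closer to $c_{t-1}$ than $z_t$ is, so $w\in V_t$. Also $\|w-z_t\|<2.2\delta$, which proves the claim. In particular \eqref{eq:Delta} applies. Since $\Delta_t\le0$ on $V_t$, it gives
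\begin{equation}\label{eq:anchor}
\|c_t-z_t\|^2\le(2.2\delta)^2+\delta^2/4<9\delta^2 .
\end{equation}

Now suppose $c_{t-1}\notin V_t$, so that $z_t=c_{t-1}$. Since $w_0\in V_t$, we have $t\ge2$ and $z_t\ne w_0$. Since $c_{t-1}\in V_{t-1}$, we have $z_t=z_j$ for some $1\le j\le t-3$ of parity opposite to $t$. The index $j$ falls under the first case. Otherwise we would have $j\ge2$ and $z_j=c_{j-1}\in V_{j-1}\subseteq V_t$, contradicting $z_t\notin V_t$. So \eqref{eq:anchor} gives $\|c_j-z_t\|<3\delta$. Finally, either $c_j\in V_{j+1}$ or $z_{j+1}=c_j$. In both cases $c_j\in V_{j+3}\subseteq V_t$, as required.

\textbf{Step 4. Add the costs and solve the restricted games.}
Define
\[
\hat u(a,k_l)=M(a,k_l)+\eta^{\,l+2}\qquad(-1\le l\le n),
\]
where $\eta\in(0,1/2]$ is small enough for the finitely many comparisons below. The game of the theorem is $u=(\hat u+3)/4$. It takes values in $[0,1]$ and, by \eqref{eq:M}, has interaction dimension at most $s$. We compute with $\hat u$.

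For $1\le t\le n$, let \emph{stage $t$} denote the populations $\{\bot,k_{-1},\ldots,k_{t-1}\}$ for the rows and $\{k_{-1},\ldots,k_t\}$ for the columns. Fix $t<n$. The anchor $r_t$ belongs to the row population, because $c_t\in V_t$. Let $q$ mix the columns $k_t$ and $k_{t-1}$ with weights proportional to $Q(c_t,z_{t-1})$ and $P(c_t,z_t)$. Both weights are positive, and the weight $\mu$ of $k_t$ is at least $0.99$. Let $p$ give weight $1-\theta_t$ to $\bot$ and weight
\[
\theta_t=\frac{\eta^{\,t+1}-\eta^{\,t+2}}{P(c_t,z_t)+Q(c_t,z_{t-1})}\in(0,1)
\]
to $r_t$.

\emph{Responses to $q$.} The costs affect all rows equally. A row $((-1)^t,w)$ has $M(\cdot,q)=\mu\Delta_t(w)$. A row of the other sign has $M(\cdot,q)<0$ by \eqref{eq:PQ}. So the best responses within the population are exactly $\bot$ and $r_t$, both with value zero. By \eqref{eq:Delta} and the separation of $W$,
\[
\Delta_t(z_t)\ge3\delta^2/4,\qquad\Delta_t(z_t)-\Delta_t(w)\ge\delta^2/2\quad(w\ne z_t).
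\]
Hence the unique best response in the full game is the row $k_t$, and it gains more than $\delta^2/2$.

\emph{Responses to $p$.} We have
\begin{equation}\label{eq:column}
\hat u(p,k_l)=\theta_tM(r_t,k_l)+\eta^{\,l+2}.
\end{equation}
The choice of $\theta_t$ makes this equal for $l=t-1$ and $l=t$. As $\eta\to0$, the right side divided by $\theta_t$ tends to $+\infty$ for $l\le t-2$, and to $M(r_t,k_l)$ for $l\ge t$. So for small $\eta$, the best responses within the population are exactly $k_{t-1}$ and $k_t$.

Among the columns with $l\ge t$, those with the sign of $r_t$ have $M(r_t,k_l)\ge-0.01$. The others correspond to the points $z\in W\setminus V_{t+1}$ and have $M(r_t,k_l)=-Q(c_t,z)\le-1.99$. This value is a constant plus $\|c_t-z\|^2$, so it is uniquely minimized at $z_{t+1}$. For small $\eta$, the unique best response in the full game is therefore the column $k_{t+1}$.

\emph{Uniqueness of the equilibrium.} The preceding computations show that $(p,q)$ is an equilibrium of the restricted game. Any optimal column strategy is a best response to $p$, so it is supported on $\{k_{t-1},k_t\}$. It must also give equal payoffs to $\bot$ and $r_t$, which forces it to be $q$. Likewise, any optimal row strategy is supported on $\{\bot,r_t\}$ and gives equal payoffs to $k_{t-1}$ and $k_t$, which forces it to be $p$.

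Thus stage $t$ leads to stage $t+1$ with no ties, and its gap under $u$ exceeds $\delta^2/8=\eps$.

\textbf{Step 5. Start from a single pair.}
Let $A_1=B_1=\{k_{-1}\}$, and recall that $k_{-1}=(-1,w_0)$ and $k_0=(1,w_0)$. The unique best response to a pure column is the row with the same label. For small $\eta$, the unique best response to the row $k_{-1}$ is the column $k_0$. So the first iteration adds the column $k_0$. The second iteration has the unique equilibrium $(k_{-1},k_0)$ and adds the row $k_0$.

The third restricted game is matching pennies with small column costs, and it has a unique equilibrium. The column player mixes uniformly. Every row $(i,w)$ then has $M$-value $-1-\|w\|^2$, so $\bot$ is the unique best response. The row player puts weight $1-\theta_0$ on the uniform mixture and weight $\theta_0$ on $r_0=k_0$, with $\theta_0$ given by the formula in Step~4. The uniform mixture has the same $M$-value against every column. So the payoffs of the columns are given by \eqref{eq:column} with $t=0$, up to an additive constant, and the same limit shows that $k_1$ is the unique best response.

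These three iterations have gap at least $1$ under $\hat u$, and they end in stage~$1$. Together with stages $1,\ldots,n-1$, they give $2|W|$ iterations with no ties and with $\gap_t>\eps$.
\end{proof}

\end{document}
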